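\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Vr}{{\mathcal V}^r}
\newcommand{\Or}{\overline\Omega^r}
\newcommand{\E}{\mathcal E}
\newcommand{\vt}{\tilde v^r_{h,k}}

\title{Error bounds for POD approximations of infinite horizon control problems:
a counterexample and a short proof of a corrected estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the semi-Lagrangian approximation, with time step $h$ and mesh diameter $k$,
of an infinite horizon control problem reduced by proper orthogonal decomposition (POD).
The main theorem of de Frutos, Garc\'{\i}a-Archilla and Novo bounds the error in the value
function by $C(h+k)$ plus projection terms. We show that this is false if $C$ is to be
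independent of $h$ and $k$: in an example that meets all their hypotheses, the projection
terms vanish and the error is at least $c\sqrt k$, with $h$ proportional to $k$.
We give a short, self-contained proof of a corrected theorem with the same projection terms.
It assumes Lipschitz data with quadratically bounded second differences, a discount rate above
twice the Lipschitz constant of the dynamics, and regular meshes of an invariant polyhedron.
Up to the projection terms, the computed value exceeds the true one by at most $C(h+k)$, and
falls below it by at most $C(h+k/\sqrt{h+k})$. The example attains the order $k/\sqrt{h+k}$.
The original two-sided bound is recovered if $k=O(h^{3/2})$ or if the reduced value function
is semiconvex.
\end{abstract}

\section{Introduction}

This paper deals with the accuracy of a reduced order method for infinite horizon optimal
control. The value function $v$ solves a Hamilton-Jacobi-Bellman (HJB) equation with one
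variable for each component of the state, which rules out grid methods for large systems.
One remedy is to project the dynamics onto a POD space of small dimension, and to apply there
a semi-Lagrangian scheme with time step $h$ and mesh diameter $k$. Alla, Falcone and Volkwein
\cite{AFV} analyzed the resulting approximation $\vt$ and obtained bounds that contain a
factor $1/h$. De Frutos, Garc\'{\i}a-Archilla and Novo \cite{FGN} build the POD space from time
derivatives. Their main result \cite[Theorem 4]{FGN} is the estimate
\begin{equation}\label{claim}
|v(y)-\vt(y)|\le C(h+k)+\E(y),
\end{equation}
where $\E(y)$, defined in \eqref{defE} below, collects the projection errors.

Our purpose was to simplify the proof of \eqref{claim}. This cannot be done in the generality
of \cite{FGN}, because \emph{under the hypotheses stated there, \eqref{claim} is false with a
constant independent of $h$ and $k$}. Theorem~\ref{th:ex} gives a counterexample. The failure is
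inherited from the $O(h+k)$ bound of \cite{FN} for the unreduced scheme, on which \cite{FGN}
relies (see Remark~\ref{re:gap}).

We prove instead that
\begin{equation}\label{true}
-C\Bigl(h+\frac{k}{\sqrt{h+k}}\Bigr)-\E(y)\le \vt(y)-v(y)\le C(h+k)+\E(y).
\end{equation}
This is Theorem~\ref{th:main}. It uses the smoothness, mesh and invariance conditions of
\cite{FGN}, together with $\lambda>2L_f$, where $\lambda$ is the discount rate and $L_f$ the
Lipschitz constant of the dynamics. It needs neither the Lipschitz optimal control of
\cite[Theorem 4]{FGN} nor the convexity condition of \cite[Theorem 5]{FGN}. Thus one half of
\eqref{claim} is true. The other half holds if $k=O(h^{3/2})$ or if the reduced value function
is semiconvex, while the example shows that the term $k/\sqrt{h+k}$ is needed in general.
With a Lipschitz optimal control, Theorem~\ref{th:lip} bounds the absolute error by
$C(h+k/\sqrt{h+k})+\E(y)$ for every $\lambda>L_f$. It therefore covers all the problems admitted
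in \cite[Theorem 4]{FGN}.

The proof in \cite{FGN} invokes a convergence theorem for the semidiscrete scheme and the error
analysis of \cite{FN}. The proof below quotes no convergence theorem and uses no intermediate
scheme. Apart from the dynamic programming principle and Rademacher's theorem, it consists of a
Gronwall estimate, a bound for the variance of the interpolation weights, and one comparison
argument for each sign of the error.

Several of the ingredients are classical. Doubling the variables to estimate the error of a
monotone scheme for Hamilton-Jacobi equations goes back to Crandall and Lions \cite{CL}.
Capuzzo Dolcetta and Ishii \cite{CDI} used semiconcavity to reach first order in time, and Akian
and Liu \cite{AL} use a semiconvexity assumption for a fully discrete minimum time problem. The
quantity $\min(k^2/h,k)$ is a familiar consistency error of semi-Lagrangian schemes \cite{FF}.
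Reading interpolation weights as transition probabilities is standard \cite{KD}, and Delarue and
Lagouti\`ere \cite{DL} explain in this way the order $1/2$ of the upwind scheme.

The rate $h+k/\sqrt h$ is not new either. Philipp, Aragone and Parente \cite{PAP} prove it for
problems with monotone controls, by truncating the horizon and mollifying a semidiscrete
solution. For the construction of examples showing optimality they refer to the earlier work of
Gonz\'alez and Tidball \cite{GT}, which we have not consulted directly. What we add is the direct
argument of Lemma~\ref{le:low}, and an explicit example within the hypotheses of \cite{FGN}.

Section 2 fixes the problem and the hypotheses. Section 3 describes the reduced method and proves
the error bounds. Section 4 contains the counterexample, and Section 5 some conclusions.

\section{Model problem and assumptions}

Let $(\cdot,\cdot)$ be an inner product on $\R^n$ with norm $\|\cdot\|$, and let $U\subset\R^m$ be
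compact. A control is a measurable map $u:[0,\infty)\to U$. Throughout, $f:\R^n\times U\to\R^n$ and
$g:\R^n\times U\to\R$ are continuous and satisfy
\begin{equation}\label{lip}
\|f(y,a)-f(z,a)\|\le L_f\|y-z\|,\qquad |g(y,a)-g(z,a)|\le L_g\|y-z\|
\end{equation}
for all $y,z\in\R^n$ and $a\in U$, and $\lambda>L_f>0$. We put
\begin{equation}\label{Lambda}
\Lambda=\frac{L_g}{\lambda-L_f},\qquad\text{so that}\qquad L_g+\Lambda L_f=\lambda\Lambda .
\end{equation}
The cost of a curve $\xi$ and a control $u$ is
\[
J(\xi,u)=\int_0^\infty e^{-\lambda t}g(\xi(t),u(t))\,dt .
\]
We denote it by $\hat J(y,u)$ when $\dot\xi=f(\xi,u)$ and $\xi(0)=y$, and we set
$v(y)=\inf_u\hat J(y,u)$. Trajectories grow at most like $e^{L_ft}$, so these integrals converge,
uniformly in $u$. In \cite{FGN} controls are also required to be square integrable. That requires
$0\in U$ and does not change $v$, since a control can be set to zero after a long time.

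For Theorem~\ref{th:main} we also need, as in \cite{FGN}, that for all $y,z\in\R^n$ and $a\in U$
\begin{equation}\label{second}
\begin{aligned}
\|f(y+z,a)-2f(y,a)+f(y-z,a)\|&\le C_f\|z\|^2,\\
|g(y+z,a)-2g(y,a)+g(y-z,a)|&\le C_g\|z\|^2 .
\end{aligned}
\end{equation}
The function $v$ is to be approximated on a bounded polyhedron $\overline\Omega\subset\R^n$.

\section{POD approximation of the control problem}

\subsection{The reduced problem}

In \cite{FGN} the snapshots are the mean values and the time derivatives, at discrete times, of
finitely many trajectories, and $\Vr\subset\R^n$ is spanned by their first $r$ POD modes. Our
bounds hold for any subspace $\Vr$. We identify it isometrically with $\R^r$ through an orthonormal
basis, and we write $P$ for the orthogonal projection onto it.

Let $f^r=Pf$, which satisfies \eqref{lip} and \eqref{second} whenever $f$ does. For $z\in\Vr$, a
reduced trajectory is a solution of $\dot\xi=f^r(\xi,u)$, $\xi(0)=z$. We denote its cost by
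$\hat J^r(z,u)$, and we set $v^r(z)=\inf_u\hat J^r(z,u)$.

Given $y\in\overline\Omega$, let $u^*$ and $u^r$ minimize $\hat J(Py,\cdot)$ and
$\hat J^r(Py,\cdot)$, respectively. As in \cite{FGN}, we suppose that they exist. If $y_u$ is the
solution of $\dot y_u=f(y_u,u)$, $y_u(0)=Py$, the projection terms of \cite[Theorem 4]{FGN} are
\begin{equation}\label{defE}
\begin{aligned}
\E(y)&=\Lambda\|y-Py\|+R(u^*)+R(u^r),\\
R(u)&=L_g\int_0^\infty te^{(L_f-\lambda)t}\sup_{0\le s\le t}\|(I-P)f(y_u(s),u(s))\|\,dt .
\end{aligned}
\end{equation}

\subsection{The fully discrete scheme}

Let $\Or\subset\Vr$ be a bounded polyhedron containing $P\overline\Omega$. Take a regular
triangulation of it with nodes $x^i$: every simplex has diameter at most $k$, and at most $\kappa$
times its inradius. Let $\mu_i\ge0$ be the piecewise affine nodal basis functions, so that
$\sum_i\mu_i(z)=1$ and $\sum_i\mu_i(z)x^i=z$.

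We take $0<h\le1/\lambda$ and assume the invariance condition
\begin{equation}\label{inv}
x^i+tf^r(x^i,a)\in\Or\qquad\text{for all } i,\quad a\in U,\quad 0\le t\le h .
\end{equation}
For convex $\Or$ this only says that the following scheme is well defined. The discrete solution
$w=\sum_iw(x^i)\mu_i$ is determined by
\begin{equation}\label{scheme}
w(x)=\min_{a\in U}\bigl\{hg(x,a)+(1-\lambda h)\,w(x+hf^r(x,a))\bigr\}\quad\text{at every node }x,
\end{equation}
and the POD approximation is $\vt(y)=w(Py)$.

Let $M$ and $G$ be the maxima of $\|f^r\|$ and $|g|$ on $\Or\times U$. The right-hand side of
\eqref{scheme} is a contraction in the maximum norm that preserves the ball of radius $G/\lambda$.
Hence $w$ exists, is unique, and satisfies $|w|\le G/\lambda$.

\subsection{Error analysis}

The first lemma measures how a defect in the differential equation affects the cost. It extends
the Gronwall argument of \cite[Lemma 4]{FGN} to arbitrary defects, so that it also handles the
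Euler step and semiconcavity.

\begin{lemma}\label{le:gron}
Let $\xi:[0,\infty)\to\R^n$ be locally absolutely continuous, with $\dot\xi=f^r(\xi,u)+d$. Then,
for $z\in\Vr$, and whenever the right-hand side is finite,
\[
|J(\xi,u)-\hat J^r(z,u)|\le\Lambda\|\xi(0)-z\|+\Lambda\int_0^\infty e^{-\lambda t}\|d(t)\|\,dt .
\]
Moreover, $v$ and $v^r$ are $\Lambda$-Lipschitz, and
\begin{equation}\label{pod}
|v(y)-v^r(Py)|\le\E(y),\qquad y\in\overline\Omega .
\end{equation}
\end{lemma}

\begin{proof}
By Gronwall's inequality, the distance at time $t$ between $\xi$ and the reduced trajectory
from $z$ is at most
\begin{equation}\label{gron}
e^{L_ft}\|\xi(0)-z\|+\int_0^te^{L_f(t-s)}\|d(s)\|\,ds .
\end{equation}
Multiplying by $L_ge^{-\lambda t}$ and integrating gives the first assertion. The case $d=0$ shows
that $v^r$ is $\Lambda$-Lipschitz, and so is $v$ (take $P=I$).

Now let $\xi=y_u$ and $z=Py$, so that $d=(I-P)f(y_u,u)$. Then \eqref{gron} is at most
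$te^{L_ft}\sup_{s\le t}\|d(s)\|$, whence $|\hat J(Py,u)-\hat J^r(Py,u)|\le R(u)$. The choices
$u=u^*$ and $u=u^r$ give $-R(u^*)\le v(Py)-v^r(Py)\le R(u^r)$, and \eqref{pod} follows.
\end{proof}

The diffusion introduced by interpolation is measured by
\begin{equation}\label{sigma}
\sigma^2=\min\Bigl(\frac{k^2}{h},\,\kappa Mk\Bigr)\le(1+\kappa M)\frac{k^2}{h+k}.
\end{equation}

\begin{lemma}\label{le:var}
Let $x$ be a node, $a\in U$ and $x'=x+hf^r(x,a)$. Then
\[
\sum_i\mu_i(x')\|x^i-z\|^2\le\|x'-z\|^2+h\sigma^2,\qquad z\in\Vr .
\]
\end{lemma}

\begin{proof}
Let $\rho(\zeta)=\sum_i\mu_i(\zeta)\|x^i-\zeta\|^2$, so that $\rho\le k^2$. Since
$\sum_i\mu_i(\zeta)(x^i-\zeta)=0$, the sum in the statement equals $\|x'-z\|^2+\rho(x')$, and on
each simplex $\nabla\rho(\zeta)=\sum_i\|x^i-\zeta\|^2\nabla\mu_i$. At the incentre of the simplex,
$\mu_i$ equals $\|\nabla\mu_i\|$ times the inradius. So $\sum_i\|\nabla\mu_i\|$ is the reciprocal of
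the inradius, and $\|\nabla\rho\|\le\kappa k$. As $\rho(x)=0$, integration along the segment in
\eqref{inv} gives $\rho(x')\le\kappa kMh$.
\end{proof}

We next bound $w$ from below. This uses no smoothness beyond \eqref{lip}.

\begin{lemma}\label{le:low}
On $\Or$ we have
\begin{equation}\label{low}
v^r-w\le(\Lambda M+2G)h+\Lambda\Bigl(k+\frac{\sigma}{\sqrt{2L_f}}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Define $\psi(\zeta)=\bigl(\|\zeta\|^2+\sigma^2/(2L_f)\bigr)^{1/2}$ and
\[
D=\sup\bigl\{v^r(z)-w(x)-\Lambda\psi(z-x):\ x\text{ a node},\ z\in\Vr\bigr\}.
\]
This is finite because $v^r$ is $\Lambda$-Lipschitz. Fix a node $x$, a point $z\in\Vr$ and
$a\in U$, and write
\[
x'=x+hf^r(x,a),\qquad z'=z+hf^r(z,a),\qquad \Psi=\psi(z-x).
\]
We have $\|z'-x'\|\le(1+L_fh)\|z-x\|$. The Cauchy-Schwarz inequality and Lemma~\ref{le:var}
therefore give the key estimate
\begin{equation}\label{key}
\sum_i\mu_i(x')\psi(z'-x^i)\le\Bigl(\|z'-x'\|^2+(1+2L_fh)\frac{\sigma^2}{2L_f}\Bigr)^{1/2}
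\le(1+L_fh)\Psi .
\end{equation}

To compare the two problems over one step, put
\[
q=e^{-\lambda h},\qquad\theta=\int_0^he^{-\lambda t}dt=\frac{1-q}{\lambda},\qquad
\omega=\lambda\int_0^hte^{-\lambda t}dt=\theta-qh .
\]
Both $\omega$ and $h-\theta$ lie in $[0,\lambda h^2/2]$. Since $|g(x,a)-\lambda w(x')|\le2G$,
\begin{equation}\label{stepw}
\bigl|hg(x,a)+(1-\lambda h)w(x')-\theta g(x,a)-qw(x')\bigr|\le\lambda Gh^2 .
\end{equation}
Let $u$ be any control equal to $a$ on $[0,h)$. Apply Lemma~\ref{le:gron} to the curve that equals
$z+tf^r(z,a)$ for $t\le h$ and follows the reduced dynamics afterwards. For $t<h$ its defect is at
most $L_ft\|f^r(z,a)\|$, and its running cost is within $L_gt\|f^r(z,a)\|$ of $g(z,a)$. Using
\eqref{Lambda} and $\|f^r(z,a)\|\le M+L_f\Psi$, we get
\begin{equation}\label{stepJ}
\bigl|\hat J^r(z,u)-\theta g(z,a)-q\hat J^r(z',u(h+\cdot))\bigr|\le\Lambda\omega(M+L_f\Psi).
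\end{equation}

Now let $a$ attain the minimum in \eqref{scheme}. By \eqref{key},
$v^r(z')-w(x')\le D+\Lambda(1+L_fh)\Psi$. Taking the infimum over $u$ in \eqref{stepJ} and using
\eqref{stepw}, we obtain
\begin{equation}\label{close}
\begin{aligned}
v^r(z)-w(x)\le{}&qD+\bigl[\theta L_g+q\Lambda(1+L_fh)+\omega\Lambda L_f\bigr]\Psi\\
&+\tfrac12\lambda h^2(\Lambda M+2G).
\end{aligned}
\end{equation}
The square bracket equals $\theta(L_g+\Lambda L_f)+q\Lambda=\Lambda$. Moving $\Lambda\Psi$ to the
left and taking the supremum gives $(1-q)D\le\frac12\lambda h^2(\Lambda M+2G)$. Since
$1-q\ge\lambda h/2$, we conclude that $D\le(\Lambda M+2G)h$. Finally, for $z\in\Or$ we have
$v^r(z)-w(z)\le D+\Lambda\sum_i\mu_i(z)\psi(z-x^i)$, which gives \eqref{low}.
\end{proof}

In the other direction $\sigma$ improves to $\sigma^2$, because $v^r$ is semiconcave.

\begin{lemma}\label{le:up}
Let $K\ge0$. If $v^r-\frac K2\|\cdot\|^2$ is concave on $\Vr$, then on $\Or$
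\begin{equation}\label{up}
w-v^r\le\Lambda(Mh+k)+\frac{K}{2\lambda}(M^2h+\sigma^2).
\end{equation}
If $v^r+\frac K2\|\cdot\|^2$ is convex on $\Vr$, the same bound holds for $v^r-w$. Under
\eqref{second} and $\lambda>2L_f$, the concavity hypothesis is satisfied with
$K=(C_g+\Lambda C_f)/(\lambda-2L_f)$.
\end{lemma}

\begin{proof}
Suppose that $v^r-\frac K2\|\cdot\|^2$ is concave. For each $x\in\Vr$ there is $p\in\Vr$ with
$\|p\|\le\Lambda$ such that
\begin{gather}
\min_{a\in U}\bigl[g(x,a)+(p,f^r(x,a))-\lambda v^r(x)\bigr]=0,\label{hjb}\\
v^r(z)\le v^r(x)+(p,z-x)+\tfrac K2\|z-x\|^2,\qquad z\in\Vr.\label{tangent}
\end{gather}
Indeed, if $v^r$ is differentiable at $x$, take $p=\nabla v^r(x)$. Then \eqref{tangent} follows from
concavity. The HJB equation \eqref{hjb} is the first order expansion at $t=0$ of the dynamic
programming principle
$v^r(x)=\inf_u\{\int_0^te^{-\lambda s}g(\xi,u)\,ds+e^{-\lambda t}v^r(\xi(t))\}$, where $\xi$ is the
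reduced trajectory from $x$ (see \cite[Chapter III]{BCD}). Points of differentiability are dense by
Rademacher's theorem, and both relations pass to the limit along a subsequence on which the
gradients converge.

Let $D$ be the largest nodal value of $w-v^r$, attained at $x$. Let $a$ be a minimizer in
\eqref{hjb}, and let $x'=x+hf^r(x,a)$. By \eqref{tangent} and Lemma~\ref{le:var},
\[
w(x')\le D+\sum_i\mu_i(x')v^r(x^i)\le D+v^r(x)+h(p,f^r(x,a))+\tfrac K2h(M^2h+\sigma^2).
\]
Insert this into $D+v^r(x)=w(x)\le hg(x,a)+(1-\lambda h)w(x')$ and divide by $h$:
\[
\lambda D\le\bigl[g(x,a)+(p,f^r(x,a))-\lambda v^r(x)\bigr]+\lambda\Lambda Mh+\tfrac K2(M^2h+\sigma^2).
\]
The square bracket vanishes, and $w-v^r\le D+\Lambda k$ on $\Or$. This proves \eqref{up}.

In the convex case \eqref{tangent} is reversed, with $-K$ in place of $K$. Let $x$ maximize $v^r-w$
over the nodes, and let $a$ be a minimizer in \eqref{scheme}. The same computation produces the
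square bracket with a minus sign, and that bracket is nonnegative by \eqref{hjb}.

For the last assertion, fix $u$ and write the reduced trajectories from $x\pm z$ as $\xi\pm\zeta$.
Then $\|\zeta(t)\|\le e^{L_ft}\|z\|$, and by \eqref{second} the midpoint $\xi$ has defect at most
$\frac12C_f\|\zeta\|^2$. So \eqref{second} and Lemma~\ref{le:gron} give
\[
v^r(x+z)+v^r(x-z)\le2J(\xi,u)+\frac{C_g\|z\|^2}{\lambda-2L_f}\le2\hat J^r(x,u)+K\|z\|^2 .
\]
Taking the infimum over $u$ shows that the continuous function $v^r-\frac K2\|\cdot\|^2$ is midpoint
concave, hence concave.
\end{proof}

We can now state the main result. Below, $C$ depends only on $\lambda$, $L_f$, $L_g$, $M$, $G$,
$\kappa$, the diameter of $\Or$ and, when \eqref{second} is assumed, $C_f$ and $C_g$.

\begin{theorem}\label{th:main}
Assume \eqref{lip}, \eqref{second}, \eqref{inv}, $\lambda>2L_f$ and $0<h\le1/\lambda$. Then, for
$y\in\overline\Omega$,
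\begin{align}
\vt(y)-v(y)&\le C(h+k)+\E(y),\label{main1}\\
v(y)-\vt(y)&\le C\Bigl(h+\frac{k}{\sqrt{h+k}}\Bigr)+\E(y).\label{main2}
\end{align}
Suppose in addition that, for some $c\ge0$, either $k\le ch^{3/2}$ or
$v^r+\frac c2\|\cdot\|^2$ is convex. Then \eqref{claim} holds, with $C$ depending also on $c$.
\end{theorem}

\begin{proof}
By \eqref{pod} it suffices to bound $w-v^r$ at $Py$. In view of \eqref{sigma}, Lemma~\ref{le:up}
gives \eqref{main1} and Lemma~\ref{le:low} gives \eqref{main2}. In the latter we use that
$k\le Ck/\sqrt{h+k}$, since $h+k$ is bounded. If $k\le ch^{3/2}$, then $k/\sqrt{h+k}\le ch$. In the
semiconvex case, use the second assertion of Lemma~\ref{le:up} in place of Lemma~\ref{le:low}.
\end{proof}

\begin{remark}
If $U$ is convex, $f$ is affine and $g$ is convex in $(y,a)$, then $\hat J^r$ is jointly convex.
So $v^r$ is convex, and under the hypotheses of Theorem~\ref{th:main} the method is of first order
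with no relation between $h$ and $k$. Note also that $\E(y)$ is the same quantity as in
\cite{FGN}, so any estimate of it in terms of the snapshots can be inserted unchanged.
\end{remark}

In \cite[Theorem 4]{FGN} the discount rate satisfies $\lambda>\max(2L_g,L_f,C_0rL_f)$, with an
unspecified constant $C_0$. This implies $\lambda>2L_f$ when $C_0r\ge2$. The hypotheses of the next
theorem are contained in those of \cite[Theorem 4]{FGN} whatever the value of $C_0$.

\begin{theorem}\label{th:lip}
Assume \eqref{lip}, \eqref{inv}, $\lambda>L_f$ and $0<h\le1/\lambda$. Suppose that $f$ and $g$ are
also Lipschitz in the control variable, with constants $L_f$ and $L_g$. Let $y\in\overline\Omega$,
and suppose that $u^r$ is $L_u$-Lipschitz in time. Then
\[
|v(y)-\vt(y)|\le C\Bigl(h+\frac{k}{\sqrt{h+k}}\Bigr)+\Lambda L_uh+\E(y).
\]
\end{theorem}

\begin{proof}
By \eqref{pod} and Lemma~\ref{le:low}, only an upper bound for $(w-v^r)(Py)$ is missing. Let
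$\bar u=u^r(jh)$ on $[jh,(j+1)h)$, and let $V_j(z)=\hat J^r(z,\bar u(jh+\cdot))$. With the notation
of Lemma~\ref{le:low}, put
\[
D=\sup\bigl\{w(x)-V_j(z)-\Lambda\psi(z-x):\ j\ge0,\ x\text{ a node},\ z\in\Vr\bigr\},
\]
which is finite because $V_j\ge v^r$. Estimates \eqref{key}--\eqref{stepJ} hold for every $a$. Taking
$a=u^r(jh)$ in them and in \eqref{scheme} shows that $w(x)-V_j(z)$ is bounded by the right-hand side
of \eqref{close}. As before, $w-V_0$ is then bounded on $\Or$ by the right-hand side of \eqref{low}.

Along the optimal reduced trajectory from $Py$, replacing $u^r$ by $\bar u$ creates a defect of at
most $L_fL_uh$ and changes the running cost by at most $L_gL_uh$. By Lemma~\ref{le:gron} and
\eqref{Lambda}, $V_0(Py)\le v^r(Py)+\Lambda L_uh$.
\end{proof}

\begin{remark}
In the wording of \cite[Theorem 4]{FGN} the constants are introduced after $y$ and $h$. If they may
depend on $h>0$, that statement follows from Theorem~\ref{th:lip}, since
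$k/\sqrt{h+k}\le h^{-1/2}k$. The declared purpose of \cite{FGN}, however, is to remove negative
powers of $h$, and it is this uniform reading that we now disprove.
\end{remark}

\section{A counterexample}

\subsection{The control problem}

Take $n=3$, the Euclidean norm, $U=[-1,1]$ and any $\lambda\ge1$. Let $\chi(s)=\sin(\pi s/2)$ for
$|s|\le1$, and $\chi(s)=\operatorname{sign}s$ otherwise. Let $\eta:\R\to[0,1]$ be smooth, equal to
$0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Define
\[
f(y,a)=-\bigl(\chi(y_1),\chi(y_2),0\bigr),\qquad g(y,a)=a\,\eta(y_1)\,\chi(y_1-y_2).
\]
We check the hypotheses of \cite[Theorems 4 and 5]{FGN}.
\begin{itemize}
\item \emph{Data.} Both functions are bounded and globally Lipschitz in $(y,a)$, with Lipschitz
first derivatives in $y$. So \eqref{lip} and \eqref{second} hold. They do not depend on $\lambda$,
which may be taken as large as required.

\item \emph{POD space.} Take the snapshots from the trajectories that start at $(1,0,0)$ and
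$(0,1,0)$. These stay on the positive coordinate half-axes, so the snapshots span the plane
$y_3=0$. With $r=2$ this plane is $\Vr$. Then $(I-P)f=0$, and $\E$ vanishes on
$\Vr\cap\overline\Omega$.

\item \emph{Domains.} Let $\overline\Omega=[-3,3]^3$ and $\Or=[-4,4]^2$. For $0\le t\le1/2$ the
number $s-t\chi(s)$ lies between $0$ and $s$. Hence both sets are invariant under Euler steps of
size at most $1/2$.

\item \emph{Optimal controls.} The components $y_1(t)$ and $y_2(t)$ solve the same scalar equation,
so their difference keeps its sign. Also $y_1(t)\le1/2$ from some time $T$ on. Consider the control
that equals $-\operatorname{sign}(y_1(0)-y_2(0))$ on $[0,T]$, goes linearly to $0$ on $[T,T+1]$, and
vanishes afterwards. It is optimal, $1$-Lipschitz and square integrable. This holds for every
initial state, in both the full and the reduced problem.

\item \emph{Convexity.} The set $\{(f^r(z,a),g(z,a)):a\in U\}$ is a segment or a point. It is
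therefore convex, as \cite[Theorem 5]{FGN} requires.
\end{itemize}
The trajectory from $y^*=(2,2,0)$ has $y_1=y_2$ at all times. Consequently
\[
v(y^*)=0,\qquad\E(y^*)=0 .
\]

\subsection{The error of the scheme}

Let $\ell=1/N$, with $N$ a positive integer. Divide $\Or$ into squares of side $\ell$, and cut each
square along the diagonal parallel to $(1,-1)$. All triangles are congruent, $\kappa$ does not depend
on $N$, and $k=\sqrt2\,\ell$.

\begin{theorem}\label{th:ex}
For the problem and meshes above, let $h=(\nu+\frac12)\ell\le1/(2\lambda)$ with an integer
$\nu\ge0$. Then
\begin{equation}\label{lower}
v(y^*)-\vt(y^*)\ge\frac{e^{-\lambda}}{30}\,\frac{k}{\sqrt h}.
\end{equation}
\end{theorem}

\begin{proof}
Since $f$ does not depend on the control, \eqref{scheme} reads
\begin{equation}\label{exscheme}
w(x)=(1-\lambda h)\,w(x+hf^r(x))-h\gamma(x),\qquad\gamma(x)=\eta(x_1)|\chi(x_1-x_2)| .
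\end{equation}
Evaluating at a node where $w$ is largest shows that $w\le0$.

Let $x$ be a node in $[1,2]^2$. There $\gamma(x)\ge|x_1-x_2|$. Moreover, $x+hf^r(x)=x-h(1,1)$ is the
centre of a square. It is thus the midpoint of the mesh edge with endpoints
$x^\pm=x-h(1,1)\pm\frac\ell2(1,-1)$, and so
\begin{equation}\label{walk}
w(x)\le(1-\lambda h)\,\frac{w(x^+)+w(x^-)}2-h|x_1-x_2| .
\end{equation}

Let $S_j$ be the simple symmetric random walk with $S_0=0$, and consider the nodes
\[
X_j=(2-jh)(1,1)+\tfrac\ell2S_j\,(1,-1).
\]
Put $j_0=\lfloor1/(2h)\rfloor$, so that $j_0\ge1/(4h)$. For $j\le j_0$ we have
$\frac\ell2|S_j|\le jh\le\frac12$, and hence $X_j\in[1,2]^2$. Iterating \eqref{walk} and using
$w(X_{j_0+1})\le0$, we find
\[
-w(2,2)\ge h\ell\sum_{j=1}^{j_0}(1-\lambda h)^j\,\mathbb E|S_j| .
\]
In this sum $(1-\lambda h)^j\ge e^{-2\lambda hj}\ge e^{-\lambda}$. Furthermore, $\mathbb ES_j^2=j$
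and $\mathbb ES_j^4\le3j^2$, so H\"older's inequality
$\mathbb ES_j^2\le(\mathbb E|S_j|)^{2/3}(\mathbb ES_j^4)^{1/3}$ gives $\mathbb E|S_j|\ge\sqrt{j/3}$.
Finally, $\sum_{j\le j_0}\sqrt j\ge\frac23j_0^{3/2}\ge\frac1{12}h^{-3/2}$. Altogether
$-w(2,2)\ge e^{-\lambda}k/(12\sqrt{6h})$, and $12\sqrt6<30$.
\end{proof}

Take $\nu=0$ and let $N\to\infty$. Then $h=k/(2\sqrt2)$, and the error at the fixed point $y^*$ is
at least a positive multiple of $\sqrt k$. This contradicts \eqref{claim}, even if $C$ may depend on
$y$. It also contradicts \cite[Theorem 5]{FGN}, whose additional term
$h^{1/(1+\beta)}\log^2h$, with $\beta<1$, is $o(\sqrt h)$.

Letting $\nu$ vary shows that the order $k/\sqrt{h+k}$ in \eqref{main2} is attained throughout this
family. In particular, \eqref{claim} can hold along a sequence of these discretizations with
$h\to0$ only if $k=O(h^{3/2})$.

\begin{remark}
Smaller time steps, such as the choice $h=k/10$ in the experiments of \cite{FGN}, do not help. Let
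$h\le h_0=\ell/2\le1/(2\lambda)$. The segment from a node $x$ to $x+h_0f^r(x)$ lies in a single
triangle. So for piecewise affine $\phi$ on the mesh, $\phi(x+hf^r(x))=\phi(x)+hA\phi(x)$, where $A$
is linear and independent of $h$. Then \eqref{exscheme} becomes $\lambda w=(1-\lambda h)Aw-\gamma$.
The solution $w_0$ for the step $h_0$ has $-1\le\lambda w_0\le0$, whence $|Aw_0|\le2$, and
\[
\lambda(w-w_0)=(1-\lambda h)A(w-w_0)+\lambda(h_0-h)Aw_0 .
\]
At a node where $w-w_0$ is largest, $A(w-w_0)\le0$. Hence $w\le w_0+\ell$, and the error at $y^*$ is
at least $e^{-\lambda}\sqrt k/30-k$.
\end{remark}

\begin{remark}\label{re:gap}
The example also locates the faulty step. Let $I_k$ denote nodal interpolation. In
\cite[Theorem 3]{FN} (we follow the arXiv version), the solution of the scheme is identified with
the infimum of $h\sum_j(1-\lambda h)^jI_kg(z_j,a_j)$ along the deterministic paths
$z_{j+1}=z_j+hI_kf(z_j,a_j)$. The proof treats $z\mapsto I_kg(z+hI_kf(z,a_0),a_1)$ as affine on each
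simplex of the mesh, which in general it is not. In our planar problem the path from $(2,2)$ stays on
the diagonal by symmetry, and there $|I_kg|\le L_gk$. The infimum is therefore $O(k)$, and by
\eqref{lower} it differs from $w(2,2)$ for small $h$.

In the later finite horizon analysis \cite{FN2}, the error constant depends on a discrete Lipschitz
constant of the computed feedback, which the authors note they cannot bound uniformly. No such
quantity appears in \cite{FGN}. In our example it is of order $1/k$, since the feedback jumps from
$1$ to $-1$ across the diagonal.
\end{remark}

\section{Conclusions}

The hypotheses of \cite{FGN} do not imply a uniform first order bound for the POD semi-Lagrangian
method. Interpolation spreads the discrete state across a concave kink of the value function, and
the discrete controller profits from this by an amount that can be of order $k/\sqrt{h+k}$. Under the
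hypotheses of Theorem~\ref{th:main} this is the only correction needed. It affects one sign of the
error, it leaves the projection terms unchanged, and it can be dropped when $k=O(h^{3/2})$ or when
the reduced value function is semiconvex.

\end{document}
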